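\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Hypothesis}[Theorem]{Hypothesis}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\HU}{H^{-1}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{A short proof of existence and uniqueness for the stochastic
FitzHugh--Nagumo model with nondegenerate nonlinear diffusion and bounded data}
\author{Claude}
\date{Autonomous unpublished manuscript}
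\maketitle

\begin{abstract}
We give a short proof of the existence and uniqueness theorem of Cordoni and
Di Persio for the FitzHugh--Nagumo equation with diffusion $\Delta\gamma(X)$
and noise $X\,dW$. For bounded data and any continuous, strongly monotone
$\gamma$, of arbitrary growth, a sequence of semilinear heat equations
converges in probability to the unique bounded solution. If $\gamma$ is locally
Lipschitz and $W$ has paths in $L^\infty(0,T;W^{1,4})$, which is no more than
the original proof uses, the solution is strong and
$Xe^{-W}\in W^{1,2}([0,T];H^{-1})$. Examples show that this last conclusion can
fail if the initial datum is unbounded or $\gamma$ is merely continuous.
\end{abstract}

\section{Introduction}\label{SEC:Intro}

We study the boundary value problem
\begin{equation}\label{EQN:Model}
\begin{cases}
\partial_t X=\Delta\gamma(X)-G(X)-f(\xi)X+F(t,\xi)+X\,\partial_tW
  &\text{in }(0,T)\times\OO,\\
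\gamma(X)=0&\text{on }(0,T)\times\partial\OO,\\
X(0)=x&\text{in }\OO,
\end{cases}
\end{equation}
on a smooth bounded open set $\OO\subset\RR^d$, $d=2,3$. Here $X$ is a membrane
potential, $G(r)=r(r-a)(r-1)$ is the ionic current, $\gamma$ is a strongly
monotone function and $W$ is a Wiener process. For linear $\gamma$ this is a
noisy scalar form of the nerve impulse model of \cite{FH,Nag}.

The nonlinear case was considered by Cordoni and Di Persio. Their main result
on \eqref{EQN:Model}, \cite[Theorem 2.1]{CDP}, asserts that there is a unique
strong solution and that $Xe^{-W}\in W^{1,2}([0,T];\HU)$ almost surely.
Following Barbu and R\"ockner \cite{BR,BR2}, they pass to a random equation for
$Xe^{-W}$, regularize the noise and both nonlinearities, and use $m$-accretive
operators in $\HU$ and in $L^1$. They then take a pathwise limit by
compactness, recover adaptedness and return to the stochastic equation. Several
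of the estimates are taken from \cite{BR}.

Two recent papers solve closely related equations with a cubic term. Bechtel
and Theewis \cite{BT} treat bounded Lipschitz diffusion coefficients by
combining a weak existence theorem, an $L^1$ contraction and the
Yamada--Watanabe theorem. T\"olle \cite{Tol} treats the degenerate case
$\gamma(r)=|r|^{m-1}r$ through a three-parameter approximation, tightness, the
Skorokhod--Jakubowski theorem and the Gy\"ongy--Krylov criterion. Neither
result covers a general strongly monotone $\gamma$.

Our proof uses one approximating sequence, made of stochastic heat equations
with Lipschitz coefficients, and two estimates. The first shows that the
sequence is bounded in probability in $L^\infty$, and the second that it is
Cauchy in probability. Both follow from It\^o's formula and the gambler's ruin
inequality. No accretive operator theory, tightness argument or smoothing of
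the noise is needed, and the rescaling enters only at the end, as an
application of the product rule.

The ingredients have earlier sources. Supremum bounds for stochastic PDEs were
obtained by Moser iteration in \cite{DMS,DGer,DGess}, and were used to solve
semilinear equations in \cite{DGer}. We use the form of the iteration due to
Alikakos \cite{Ali}, and we run it on events rather than on moments, as Hsu,
Wang and Wang \cite{HWW} do for De Giorgi's method. With the ruin inequality,
no quadratic variation has to be estimated in the iteration. The absorption of
the reaction term by the dissipation in $\HU$ appears in the uniqueness proofs
of \cite{CDP,Tol}; here it gives existence as well.

\begin{Remark}\label{REM:Scope}
The statement of \cite[Theorem 2.1]{CDP} does not list all that its proof uses.
Indeed, \cite[Lemma 2.3]{CDP} and its proof involve $|x|_\infty$, a bound for
the increments of $\gamma$ by $\gamma'$, and the suprema of $W$, $\nabla W$ and
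$\Delta W$. We assume $x\in L^\infty$ throughout. For the regularity statements
we also assume that $\gamma$ is locally Lipschitz. Section \ref{SEC:Data} shows
that the theorem is false if either assumption is simply omitted. We need
spatial regularity of $W$, of a weaker kind than in \cite{CDP}, only for the
assertion about $Xe^{-W}$, where it gives a meaning to the product
$e^{-W}\Delta\gamma(X)$. The optimal control results of \cite[Section 3]{CDP}
are not treated here.
\end{Remark}

Section \ref{SEC:MS} fixes the notation and the hypotheses. Section
\ref{SEC:E} contains the theorem and its whole proof, and Section
\ref{SEC:Data} gives the two counterexamples.

\subsection{Main notations}\label{SEC:MS}

Let $Q=(0,T)\times\OO$. We write $|\cdot|_p$ for the norm of $L^p=L^p(\OO)$ and
$\|\cdot\|_p$ for that of $L^p(Q)$. The scalar product of $L^2$ and the
dualities extending it are denoted by $\langle\cdot,\cdot\rangle$, and $\Delta$
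is the Dirichlet Laplacian. The dual $\HU$ of $H^1_0$ has scalar product
$\langle u,v\rangle_{-1}=\langle u,(-\Delta)^{-1}v\rangle$ and norm
$|\cdot|_{-1}$. Equations are understood in integrated form in the dual
$H^{-2}$ of $H^2\cap H^1_0$, which contains $L^1$ and $\Delta(L^2)$. We put
$\pi_Nr=(-N)\vee(r\wedge N)$ and $P_\epsilon=e^{\epsilon\Delta}$. Recall that
$P_\epsilon$ maps $H^{-2}$ boundedly into $C(\overline\OO)$ for $\epsilon>0$,
and is a strongly continuous contraction semigroup on each of $H^1_0$, $L^2$,
$L^1$ and $\HU$.

The stochastic basis $(\Omega,\mathcal F,(\mathcal F_t),\PP)$ satisfies the
usual conditions and carries independent $(\mathcal F_t)$-Brownian motions
$\beta_j$. All processes are progressively measurable. A family of random
variables $\zeta_i\in[0,\infty]$ is \emph{bounded in probability} if
$\sup_i\PP(\zeta_i>R)\to0$ as $R\to\infty$.

The following is \cite[Hypothesis 1.2]{CDP}, with $\sigma_j$ in place of
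$\mu_je_j$, and without the sign condition on $f$ or the orthogonality of the
$e_j$.

\begin{Hypothesis}\label{HYP}
\leavevmode
\begin{description}
\item[(i)] $\gamma:\RR\to\RR$ is continuous, $\gamma(0)=0$, and for some $c>0$
\[
(\gamma(r)-\gamma(s))(r-s)\ge 2c\,(r-s)^2,\qquad r,s\in\RR;
\]
\item[(ii)] $f\in L^\infty$, and $F$ is a process with $\|F\|_\infty<\infty$
a.s.;
\item[(iii)] $W=\sum_j\sigma_j\beta_j$, where
$\sum_j|\sigma_j|_\infty^2<\infty$.
\end{description}
\end{Hypothesis}

We set
\[
\mu=\frac12\sum_j\sigma_j^2\in L^\infty,\qquad
\psi(r)=\gamma(r)-cr,\qquad g(r)=G(r)+fr .
\]
Both $\gamma$ and $\psi$ have increasing Lipschitz inverses. Uniformly in
$\xi$, the function $g$ is locally Lipschitz and satisfies
\begin{equation}\label{EQN:Sign}
g(r)\sign r\ge-K_0,\qquad r\in\RR,
\end{equation}
for some constant $K_0\ge0$. Problem \eqref{EQN:Model} becomes
\begin{equation}\label{EQN:Main}
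dX=[\Delta\gamma(X)-g(X)+F]\,dt+X\,dW,\qquad X(0)=x,
\end{equation}
where $X\,dW=\sum_j\sigma_jX\,d\beta_j$.

\begin{Definition}\label{DEF}
A \emph{solution} is a process $X$ with paths in $C([0,T];\HU)$ such that
$\gamma(X)\in L^2(Q)$ and $g(X)\in L^1(Q)$ a.s., and \eqref{EQN:Main} holds.
It is \emph{bounded} if $X\in L^\infty(Q)$ a.s., and \emph{strong} if
$\gamma(X)\in L^2(0,T;H^1_0)$ a.s.
\end{Definition}

The condition defining strong solutions is that of \cite[(2.6)]{BR} and
\cite[Lemma 2.5]{CDP}. For a bounded strong solution the drift lies in
$L^2(0,T;\HU)$, so \eqref{EQN:Main} holds in $\HU$. The definition in
\cite{CDP} also includes second moments of $X$. These follow from
\eqref{EQN:Moment} below whenever $\EE\|F\|_2^2<\infty$, and in particular for
the uniformly bounded controls considered there.

\section{Existence for the state equation}\label{SEC:E}

The diffusion is dissipative in $\HU$, where the cubic term has no sign. On
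bounded sets of $L^\infty$, however, the cubic is Lipschitz in $L^2$, and the
dissipation controls exactly the $L^2$ norm. The task is therefore to bound the
solution in $L^\infty$.

\begin{Theorem}\label{THM}
Assume Hypothesis \ref{HYP} and let $x\in L^\infty$.
\begin{description}
\item[(a)] Equation \eqref{EQN:Main} has exactly one bounded solution $X$, and
every strong solution coincides with it. Moreover $X\in L^2(0,T;H^1_0)$ a.s.,
and
\begin{equation}\label{EQN:Moment}
\EE\sup_{t\le T}|X(t)|_2^2\le C\big(1+|x|_2^2+\EE\|F\|_2^2\big).
\end{equation}
\item[(b)] If $\gamma$ is locally Lipschitz, then $X$ is a strong solution.
\item[(c)] If $\gamma$ is locally Lipschitz and
$W\in L^\infty(0,T;W^{1,4}(\OO))$ a.s., then
\begin{equation}\label{EQN:Reg}
y:=Xe^{-W}\in W^{1,2}([0,T];\HU)\qquad\text{a.s.},
\end{equation}
and $y$ solves the random equation
\begin{equation}\label{EQN:Random}
\partial_ty=e^{-W}\big[\Delta\gamma(e^Wy)-G(e^Wy)+F\big]-(f+\mu)y,
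\qquad y(0)=x.
\end{equation}
\end{description}
\end{Theorem}

Throughout this section Hypothesis \ref{HYP} holds and $x\in L^\infty$ is
fixed. We begin with two standard facts. The first is the gambler's ruin
inequality, a relative of Lenglart's inequality \cite{Len}. The event $E$ in it
may depend on the whole trajectory, which will spare us any localization.

\begin{Lemma}\label{LEM:Ruin}
Let $M$ be a continuous local martingale with $M(0)=0$, let $Y\ge0$ be a
process, and let $b,\ell>0$. If, on an event $E$, we have $Y(t)\le b+M(t)$ for
a.e.\ $t\in(0,T)$, then
\[
\PP\Big(E\cap\big\{\esssup_tY(t)>\ell\big\}\Big)\le b/\ell .
\]
\end{Lemma}

\begin{proof}
Take $b'>b$ and stop $b'+M$ when it reaches $0$. The result is a nonnegative
supermartingale, so it exceeds $\ell$ with probability at most $b'/\ell$. On
$E$ we have $b+M\ge0$ on $[0,T]$ by continuity, and no stopping occurs. Let
$b'\downarrow b$.
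\end{proof}

The second fact is a form of It\^o's formula; compare \cite{Kry}.

\begin{Lemma}\label{LEM:Ito}
Let $X$ have paths in $C([0,T];\HU)\cap L^2(0,T;H^1_0)$ and satisfy
\[
dX=(A+h)\,dt+X\,dW,\qquad X(0)=x,
\]
with $A\in L^2(0,T;\HU)$ and $h\in L^1(Q)$ a.s. Let
$\phi(0)=\phi'(0)=0$, with $\phi'$ Lipschitz and $\phi''$ piecewise continuous
and compactly supported. Then a.s., for a.e.\ $t$,
\[
\int_\OO\phi(X(t))=\int_\OO\phi(x)
+\int_0^t\Big[\langle A,\phi'(X)\rangle
+\int_\OO\big(h\phi'(X)+\mu X^2\phi''(X)\big)\Big]ds+M(t),
\]
where $M(t)=\sum_j\int_0^t\langle\sigma_jX,\phi'(X)\rangle\,d\beta_j$.
\end{Lemma}

\begin{proof}
Suppose first that $\phi''$ is continuous. Apply the scalar It\^o formula to
$\phi(P_\epsilon X(t,\xi))$, integrate in $\xi$, and let $\epsilon\to0$. Then
$P_\epsilon X$, $P_\epsilon A$, $P_\epsilon h$ and $(P_\epsilon(\sigma_jX))_j$
converge strongly in $L^2(0,T;H^1_0)$, $L^2(0,T;\HU)$, $L^1(Q)$ and
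$\ell^2(L^2(Q))$, respectively. The functions $\phi'(P_\epsilon X)$ and
$\phi''(P_\epsilon X)$ converge boundedly in measure, and the first also weakly
in $L^2(0,T;H^1_0)$. So every term converges, the stochastic integral uniformly
in probability. In general, approximate $\phi''$ boundedly and pointwise by
continuous functions with a common compact support, and pass to the limit in
the same way.
\end{proof}

We can now prove the a priori bound. It will serve both for the approximations
and for an arbitrary strong solution.

\begin{Lemma}\label{LEM:Bound}
Let $\mathcal S$ be the set of processes $X$ as in Lemma \ref{LEM:Ito} for
which $A=c\Delta X+D$ and, almost everywhere,
\begin{equation}\label{EQN:Class}
\langle D,\theta(X)\rangle\le0,\qquad h\sign X\le K_0+|F|,
\end{equation}
for every nondecreasing Lipschitz $\theta:\RR\to\RR$ with $\theta(0)=0$. Then
the family $\|X\|_\infty+\|\nabla X\|_2$, $X\in\mathcal S$, is bounded in
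probability.
\end{Lemma}

\begin{proof}
Fix $K\ge1+|x|_\infty$ and let $E=\{K_0+\|F\|_\infty\le K\}$. For $p\ge2$ and
$N\ge1$ put
\[
\phi(r)=p\int_0^r|\pi_Ns|^{p-2}\pi_Ns\,ds,\qquad v=|\pi_NX|^{p/2}.
\]
Then $\phi''(r)=p(p-1)|r|^{p-2}\mathbf 1_{\{|r|<N\}}$, and
$\phi(r)\uparrow|r|^p$ as $N\uparrow\infty$. On $E$, by \eqref{EQN:Class} and
Young's inequality,
\begin{gather*}
\langle A,\phi'(X)\rangle\le-c\int_\OO\phi''(X)|\nabla X|^2
\le-2c|\nabla v|_2^2,\\
h\phi'(X)+\mu X^2\phi''(X)\le pK|\pi_NX|^{p-1}+|\mu|_\infty p^2v^2
\le K^p+(1+|\mu|_\infty)p^2v^2 .
\end{gather*}
Nash's inequality gives
$|v|_2^2\le\eta|\nabla v|_2^2+C\eta^{-d/2}|v|_1^2$ for all $v\in H^1_0$ and
$\eta>0$. Take $\eta=c/((1+|\mu|_\infty)p^2)$ and recall that $d\le3$. Lemma
\ref{LEM:Ito} yields, on $E$ and for a.e.\ $t$,
\begin{equation}\label{EQN:Energy}
\int_\OO\phi(X(t))+c\int_0^t|\nabla v|_2^2\,ds
\le C_0p^5\Big(K^p+\esssup_{s\le T}|v(s)|_1^2\Big)+M(t),
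\end{equation}
where $C_0$ depends only on $c$, $|\mu|_\infty$, $\OO$ and $T$.

Write $S_p=\esssup_t|X(t)|_p^p$. For $p=2$ and $N=1$ we have $v\le1$ and
$|r|\le1+\phi(r)$. Hence $|X(t)|_1\le C_1K^2+M(t)$ on $E$, with $C_1$ depending
only on $C_0$ and $\OO$, and Lemma \ref{LEM:Ruin} gives
\begin{equation}\label{EQN:Start}
\PP(E\cap\{S_1>\ell\})\le C_1K^2/\ell .
\end{equation}
For general $p$ and $N$ we have $|v|_1\le S_{p/2}$. Apply Lemma \ref{LEM:Ruin}
to \eqref{EQN:Energy} on the event $E\cap\{S_{p/2}\le b\}$ and let
$N\uparrow\infty$. This gives
\begin{equation}\label{EQN:Step}
\PP\big(E\cap\{S_{p/2}\le b,\ S_p>\ell\}\big)\le C_0p^5(K^p+b^2)/\ell .
\end{equation}
For $p=2$ the same bound holds with $c\|\nabla X\|_2^2$ in place of $S_2$.

Given $\Lambda\ge K$, define $b_0=\Lambda$ and $b_n=64^n\Lambda b_{n-1}^2$, so
that
\[
K\le b_n^{1/2^n}=\Lambda\prod_{k=1}^n(64^k\Lambda)^{1/2^k}\le(64\Lambda)^2 .
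\]
If $\|X\|_\infty>(64\Lambda)^2$, there is a first $n\ge0$ with $S_{2^n}>b_n$.
Use \eqref{EQN:Start} for $n=0$, and \eqref{EQN:Step} with $p=2^n$,
$b=b_{n-1}$, $\ell=b_n$ for $n\ge1$. We obtain
\[
\PP\big(E\cap\{\|X\|_\infty>(64\Lambda)^2\}\big)
\le\frac{C_1K^2}{\Lambda}+\sum_{n\ge1}\frac{2C_0\,32^n}{64^n\Lambda}
=\frac{C_1K^2+2C_0}{\Lambda}.
\]
The terms $n=0,1$ also bound $\PP(E\cap\{c\|\nabla X\|_2^2>b_1\})$. To conclude,
choose $K$ so that $\PP(E)$ is close to $1$, and then take $\Lambda$ large.
\end{proof}

The second estimate gives existence and uniqueness together.

\begin{Lemma}\label{LEM:Cauchy}
Let $X_n$ have paths in $C([0,T];\HU)$ and satisfy
\begin{equation}\label{EQN:Defect}
dX_n=\big[\Delta(\gamma(X_n)+\rho_n)-g(X_n)+F\big]dt+X_n\,dW,\qquad X_n(0)=x,
\end{equation}
with $\rho_n\in L^2(Q)$ a.s. Suppose that $\|X_n\|_\infty$ is bounded in
probability and that $\|\rho_n\|_2\to0$ in probability. Then $X_n$ converges in
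probability, in $C([0,T];\HU)\cap L^2(Q)$, to a bounded solution of
\eqref{EQN:Main}.
\end{Lemma}

\begin{proof}
The noise satisfies an inequality of Ehrling type: for some $C$,
\begin{equation}\label{EQN:Ehrling}
\sum_j|\sigma_jz|_{-1}^2\le c|z|_2^2+C|z|_{-1}^2,\qquad z\in L^2 .
\end{equation}
Otherwise there are $z_k$ with $|z_k|_2=1$ and
$\sum_j|\sigma_jz_k|_{-1}^2>c+k|z_k|_{-1}^2$. The $j$-th term of the sum is at
most a constant times $|\sigma_j|_\infty^2$. So $z_k\to0$ in $\HU$, hence weakly
in $L^2$. Since $L^2\subset\HU$ is compact, each $|\sigma_jz_k|_{-1}$ tends to
$0$. By dominated convergence so does the sum, a contradiction.

Put $Z=X_n-X_m$ and $\rho=\rho_n-\rho_m$. Summing the scalar It\^o formulas for
the squared coordinates of $Z$ in an eigenbasis of $\Delta$, we get
\[
d|Z|_{-1}^2=\Big[-2\langle\gamma(X_n)-\gamma(X_m)+\rho,Z\rangle
-2\langle g(X_n)-g(X_m),Z\rangle_{-1}+\sum_j|\sigma_jZ|_{-1}^2\Big]dt+dM,
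\]
where $M$ is a continuous local martingale. For $R,\delta>0$ consider the event
\[
E=\big\{\|X_n\|_\infty\le R,\ \|X_m\|_\infty\le R,\ \|\rho\|_2^2\le c\delta\big\}.
\]
On $E$ we have $|g(X_n)-g(X_m)|_{-1}\le C_R|Z|_2$. By Hypothesis \ref{HYP}(i)
and \eqref{EQN:Ehrling}, the bracket is then at most
\[
-3c|Z|_2^2+2|\rho|_2|Z|_2+2C_R|Z|_2|Z|_{-1}+C|Z|_{-1}^2
\le-c|Z|_2^2+c^{-1}|\rho|_2^2+\lambda|Z|_{-1}^2,
\]
with $\lambda=C+C_R^2/c$. Therefore, on $E$,
\[
e^{-\lambda t}|Z(t)|_{-1}^2+c\int_0^te^{-\lambda s}|Z|_2^2\,ds
\le\delta+\int_0^te^{-\lambda s}\,dM,
\]
and Lemma \ref{LEM:Ruin} gives, for every $\ell>0$,
\[
\PP\Big(\sup_{t\le T}\Big(|Z(t)|_{-1}^2+c\int_0^t|Z|_2^2\,ds\Big)>\ell\Big)
\le\frac{e^{\lambda T}\delta}{\ell}+\PP(\Omega\setminus E).
\]
Let $n,m\to\infty$, then $\delta\to0$, then $R\to\infty$. It follows that
$(X_n)$ is Cauchy in probability. Call its limit $X$.

Along an a.s.\ convergent subsequence, lower semicontinuity and Fatou's lemma
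give $\PP(\|X\|_\infty>R)\le\sup_n\PP(\|X_n\|_\infty>R)$. Thus
$X\in L^\infty(Q)$ a.s. Since $\gamma$ and $g$ are bounded and uniformly
continuous on bounded intervals, $\gamma(X_n)\to\gamma(X)$ and $g(X_n)\to g(X)$
in $L^2(Q)$, in probability. The stochastic integrals converge because
$\|X_n-X\|_2\to0$ in probability. So \eqref{EQN:Defect} tends to
\eqref{EQN:Main}.
\end{proof}

The only existence result we quote concerns the semilinear heat equation. If
$B:L^2\to L^2$ is Lipschitz and $\widetilde F$ is a uniformly bounded process,
then
\[
dU=[c\Delta U+B(U)+\widetilde F]\,dt+U\,dW,\qquad U(0)=x,
\]
has a solution in $L^2(\Omega;C([0,T];L^2)\cap L^2(0,T;H^1_0))$, and It\^o's
formula holds for $|U|_2^2$; see \cite[Theorems 4.2.4 and 4.2.5]{LR}.

\begin{proof}[Proof of Theorem \ref{THM}]
\emph{Existence.} Let $\psi_n$ be the piecewise linear interpolant of $\psi$ at
the points $k/n$, $|k|\le n^2$, continued with slope $c$ outside $[-n,n]$. Then
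$\psi_n(0)=0$, $c\le\psi_n'\le L_n$ for some $L_n<\infty$, and $\psi_n\to\psi$
locally uniformly. Set
\[
\epsilon_n=(nL_n)^{-2},\qquad J_n=(I-\epsilon_n\Delta)^{-1}.
\]
The operator $\Delta J_n=(J_n-I)/\epsilon_n$ is bounded on $L^2$. So the result
just quoted provides a solution of
\begin{equation}\label{EQN:Approx}
dX_n=\big[c\Delta X_n+\Delta J_n\psi_n(X_n)-g(\pi_nX_n)+\pi_nF\big]dt+X_n\,dW,
\qquad X_n(0)=x.
\end{equation}

We claim that $X_n\in\mathcal S$, with $D=\Delta J_n\psi_n(X_n)$ and
$h=\pi_nF-g(\pi_nX_n)$. The condition on $h$ follows from \eqref{EQN:Sign}. For
the condition on $D$, which is a classical resolvent inequality (compare
\cite{BS}), put $u=\psi_n(X_n)$ and $\vartheta=\theta\circ\psi_n^{-1}$. This
function is nondecreasing and Lipschitz, and vanishes at $0$. Hence
\[
\langle D,\theta(X_n)\rangle
=\epsilon_n^{-1}\langle J_nu-u,\vartheta(u)\rangle
\le\epsilon_n^{-1}\langle J_nu-u,\vartheta(J_nu)\rangle
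=\langle\Delta J_nu,\vartheta(J_nu)\rangle\le0 .
\]
By Lemma \ref{LEM:Bound}, $\|X_n\|_\infty+\|\nabla X_n\|_2$ is bounded in
probability.

Equation \eqref{EQN:Approx} has the form \eqref{EQN:Defect} with
\[
\rho_n=(J_n-I)\psi_n(X_n)+(\psi_n-\psi)(X_n)
+\Delta^{-1}\big[g(X_n)-g(\pi_nX_n)+\pi_nF-F\big].
\]
Expansion in eigenfunctions shows that
$|(J_n-I)u|_2\le\epsilon_n^{1/2}|\nabla u|_2$ for $u\in H^1_0$. So the first
term has norm at most $\|\nabla X_n\|_2/n$ in $L^2(Q)$. The second is bounded
by $\sup_{[-R,R]}|\psi_n-\psi|$ when $\|X_n\|_\infty\le R$. The third vanishes
when $\|X_n\|_\infty$ and $\|F\|_\infty$ are at most $n$. Thus
$\|\rho_n\|_2\to0$ in probability, and by Lemma \ref{LEM:Cauchy} the $X_n$
converge to a bounded solution $X$. Lower semicontinuity and Fatou's lemma give
$X\in L^2(0,T;H^1_0)$ a.s.

By \eqref{EQN:Class} with $\theta(r)=r$, we also have
\[
d|X_n|_2^2\le C\big(1+|F|_2^2+|X_n|_2^2\big)dt+dM_n,\qquad
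d[M_n]\le C|X_n|_2^4\,dt,
\]
with $C$ independent of $n$. The Burkholder--Davis--Gundy and Gronwall
inequalities give \eqref{EQN:Moment} for $X_n$, and Fatou's lemma gives it for
$X$.

\emph{Uniqueness.} If $X'$ is another bounded solution, Lemma \ref{LEM:Cauchy}
with $\rho_n=0$ shows that the sequence $X,X',X,X',\dots$ converges. So $X'=X$.
If $X'$ is a strong solution, then $X'=\gamma^{-1}(\gamma(X'))$ and
$u=\psi(X')=\gamma(X')-cX'$ belong to $L^2(0,T;H^1_0)$, and
\[
\langle\Delta u,\theta(X')\rangle
=\langle\Delta u,\theta\circ\psi^{-1}(u)\rangle\le0 .
\]
Hence $X'\in\mathcal S$, with $D=\Delta u$ and $h=F-g(X')$. By Lemma
\ref{LEM:Bound} it is bounded, and again $X'=X$. This proves (a).

\emph{Regularity.} Since $X\in L^\infty(Q)\cap L^2(0,T;H^1_0)$ a.s., (b) follows
from the chain rule.

For (c), recall that $W^{1,4}\subset L^\infty$ and $H^1_0\subset L^4$. The
inequality
\[
|\nabla(e^{-W}\varphi)|_2
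\le e^{|W|_\infty}\big(|\nabla\varphi|_2+|\nabla W|_4|\varphi|_4\big)
\]
shows that, a.s., multiplication by $e^{-W(t)}$ is bounded on $H^1_0$ uniformly
in $t$. By duality the same holds on $\HU$. By (b), the drift
$B=\Delta\gamma(X)-g(X)+F$ lies in $L^2(0,T;\HU)$. For a.e.\ $\xi$ we have
$de^{-W}=e^{-W}(\mu\,dt-dW)$, and the scalar product rule gives
\begin{align*}
d(e^{-W}P_\epsilon X)
={}&e^{-W}\Big[P_\epsilon B+\mu P_\epsilon X
-\sum_j\sigma_jP_\epsilon(\sigma_jX)\Big]dt\\
&+\sum_je^{-W}\big[P_\epsilon(\sigma_jX)-\sigma_jP_\epsilon X\big]d\beta_j .
\end{align*}
As $\epsilon\to0$, the first bracket tends a.s.\ to $B-\mu X$ in
$L^2(0,T;\HU)$, and the second to $0$ in $\ell^2(L^2(Q))$. Therefore
\[
y(t)=x+\int_0^te^{-W}(B-\mu X)\,ds,\qquad t\in[0,T],
\]
with integrand in $L^2(0,T;\HU)$. This is \eqref{EQN:Reg} and
\eqref{EQN:Random}.
\end{proof}

\section{The assumptions on the data}\label{SEC:Data}

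This section justifies Remark \ref{REM:Scope} and is not used in the proof
above. We take $f=F=0$. First, no unbounded initial datum is admissible for all
$\gamma$, even without noise.

\begin{Proposition}\label{PRO:Datum}
Let $x\in\HU\setminus L^\infty$. There is a locally Lipschitz $\gamma$
satisfying Hypothesis \ref{HYP}(i) for which no $X\in W^{1,2}([0,T];\HU)$ with
$X(0)=x$ satisfies, for a.e.\ $t$,
\[
\gamma(X(t))\in H^1_0,\qquad \partial_tX=\Delta\gamma(X)-G(X).
\]
\end{Proposition}

\begin{proof}
Put $\Phi(z)=\int_\OO\int_0^{z(\xi)}\gamma(r)\,dr\,d\xi$ for $z\in L^2$, and
$\Phi=\infty$ on $\HU\setminus L^2$. This is a convex lower semicontinuous
function on $\HU$. Since $x\notin L^\infty$, we can choose $\gamma$ growing so
fast that $\Phi(x)=\infty$.

Suppose that $X$ exists. The product $G(r)\gamma(r)$ is bounded below, so
testing the equation with $\gamma(X(t))$ gives
\[
|\nabla\gamma(X)|_2^2\le|\partial_tX|_{-1}|\nabla\gamma(X)|_2+C .
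\]
Thus $-\Delta\gamma(X)$, which is a subgradient of $\Phi$ at $X$, belongs to
$L^2(0,T;\HU)$. By the chain rule \cite[Lemme 3.3]{Bre}, a convex lower
semicontinuous function is absolutely continuous on $[0,T]$ along any $W^{1,2}$
curve which admits a square integrable subgradient. So $\Phi(x)<\infty$, a
contradiction.
\end{proof}

Second, in the presence of noise, continuity of $\gamma$ is not enough for (b)
or (c).

\begin{Proposition}\label{PRO:Gamma}
Let $W=\beta_1$ and $\gamma(r)=r+((r-1)^+)^{1/4}$, and let $x\in L^\infty$
exceed $1$ on a set of positive measure. Then \eqref{EQN:Main} has no strong
solution, and its bounded solution does not satisfy \eqref{EQN:Reg}.
\end{Proposition}

\begin{proof}
Let $X$ be the bounded solution and $y=Xe^{-W}$. Since $W$ is constant in space,
the product rule gives $\Delta\gamma(X)=e^W\partial_ty+G(X)+X/2$ in $H^{-2}$. So
\eqref{EQN:Reg} would imply that $X$ is strong. By Theorem \ref{THM}(a), it is
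enough to show that $X$ is not strong.

Suppose that it is. Then $u=\gamma(X)-X=((X-1)^+)^{1/4}$ belongs to
$L^2(0,T;H^1_0)$. On the set $Q_\epsilon=\{1<X<1+\epsilon\}\subset Q$ we have
$X=1+u^4$, and hence $|\nabla X|\le4\epsilon^{3/4}|\nabla u|$. Apply Lemma
\ref{LEM:Ito} with $\phi''=\mathbf 1_{(1,1+\epsilon)}$, so that
$0\le\phi'\le\epsilon$. Since $\mu=1/2$, we obtain
\[
\tfrac12|Q_\epsilon|\le4\epsilon^{3/4}\|\nabla\gamma(X)\|_2\|\nabla u\|_2
+\epsilon\big(|\OO|\,\|X\|_\infty+\|G(X)\|_1\big)+\sup_{t\le T}|M(t)|,
\]
where $[M]_T\le\epsilon^2T|\OO|^2\|X\|_\infty^2$. Thus the family
$\epsilon^{-3/4}|Q_\epsilon|$, $0<\epsilon<1$, is bounded in probability.
Poincar\'e's inequality in $W^{1,1}_0(\OO)$ now gives
\[
\int_Q\min(\epsilon^{-1/4}u,1)\le C\epsilon^{-1/4}\int_{Q_\epsilon}|\nabla u|
\le C\epsilon^{1/8}\big(\epsilon^{-3/4}|Q_\epsilon|\big)^{1/2}\|\nabla u\|_2 .
\]
As $\epsilon\to0$, the left side tends to the measure of $\{X>1\}$, while the
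right side tends to $0$ in probability. So $X\le1$ a.e.\ in $Q$, almost surely.
Continuity in $\HU$ then gives $x\le1$, a contradiction.
\end{proof}

\end{document}
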